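# The Optimal Security Threshold of Coded Boolean Computations with Bounded Download

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded computing protects the evaluation of a Boolean function against Byzantine workers by expressing the function through low-degree polynomials. We ask whether anything else is possible when workers may apply arbitrary functions to their coded data, but return a number of bits independent of the input length. We consider deterministic one-round schemes with $N$ workers and $K$ samples, $N\ge K\ge2$, that are correct on all datasets over their coding alphabet. The storage may be any linear code over a field or, more generally, any matroidal additive code over an abelian group. For every family of Boolean functions, not all constant, we show that the optimal security threshold is

$$\Big\lfloor \frac{\max\{N-(K-1)\delta,\ \lfloor N/K\rfloor\}-1}{2}\Big\rfloor .$$

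Here $\delta$ is the least degree such that each member of the family is determined by boundedly many integer polynomials of at most that degree modulo a bounded integer. The optimum is attained by replication or by Lagrange coding over a finite ring, and fields do not always suffice. The outer bound rests on a structure theorem, with non-explicit constants: if $F(x_1+\dots+x_r)$ has a constant-cost deterministic number-on-forehead protocol on $\mathbb Z^m$, then $F$ is exactly a function of boundedly many polynomials of degree below $r$ modulo a constant.

**Index Terms:** Boolean function, coded computing, communication complexity, Gowers norms.

## I. Introduction

A master that distributes a computation over untrusted workers needs redundancy to correct their answers. Coded computing supplies it by storing a codeword across the workers in advance. Suppose the task is to evaluate $f:\{0,1\}^m\to\{0,1\}$ on $K$ samples using $N$ workers. The *security threshold* of a scheme is the number of adversarial workers it tolerates.

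Lagrange Coded Computing (LCC) [2] has threshold $\lfloor (N-(K-1)\deg f-1)/2\rfloor$, which deteriorates quickly with the degree. Yang and Avestimehr [1] observed that the workers need not evaluate $f$ itself. They can evaluate polynomials of lower degree, from which the master obtains $f$ by taking signs. The resulting schemes, coded algebraic normal form (ANF) and coded disjunctive normal form (DNF), reach $\lfloor (N-K)/2\rfloor$ for every $f$. A third scheme, coded polynomial threshold function (PTF), gives up some security for a decoding complexity independent of $m$, counted in real operations.

The length of the responses matters here. If it is unrestricted, the workers can return their MDS-coded data, and the master reaches $\lfloor (N-K)/2\rfloor$ by decoding the dataset and doing all the work itself. We therefore count bits and ask: *when the responses have length independent of $m$, is post-processing low-degree polynomials the only way to improve on replication, and what is the best threshold for a given function?*

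### A. Main Contributions

We answer both questions under two assumptions, which all the above schemes satisfy. The storage is *matroidal*, a condition that covers all linear encodings over fields, and the scheme is correct on all datasets over its alphabet. The workers and the decoder may use arbitrary deterministic functions.

To illustrate, let $f$ test whether the Hamming weight is divisible by $6$. The weight modulo $6$ is a linear form that takes only six values. Lagrange coding over an extension ring of $\mathbb Z/6\mathbb Z$ thus reaches $\lfloor (N-K)/2\rfloor$ with $O(\log N)$ bits per worker. We call the general form of this scheme *coded modular polynomial function (MPF)*. Its performance is governed by the *modular degree* $\delta$ of Definition 3.

Our main result (Theorem 4) is that, with bounded download, no scheme in the model beats the better of coded MPF and replication. Table I compares the schemes.

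| | Security threshold | Download per worker |
|---|---|---|
| Replication | $\lfloor(\lfloor N/K\rfloor-1)/2\rfloor$ | 1 bit |
| LCC [2] | $\lfloor (N-(K-1)\deg f-1)/2\rfloor$ | $\lceil\log_2N\rceil$ bits |
| Coded ANF, DNF [1] | $\lfloor (N-K)/2\rfloor$ | one real per term |
| Coded MPF | $\lfloor (N-(K-1)\delta-1)/2\rfloor$ | $O(1)$ bits |
| Outer bound | larger of replication and coded MPF | any $O(1)$ bits |

*Table I. Here $O(1)$ means independent of $m$.*

The outer bound has to extract polynomials from a scheme with no algebraic structure beyond its storage. We do this with a characterization of constant-cost number-on-forehead protocols for functions of a sum (Theorem 2). It holds for any number of players and describes the function on every input.

Three consequences follow for bounded download in this model:

- LCC is optimal for generalized inner products of degree $d$ whenever it is at least as good as replication.
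- Replication is optimal for AND, for majority, and for nonzero functions of subexponential weight.
- For the weight modulo $6$, no linear encoding over any field beats replication.

Finally, we give outer bounds for XOR-based storage that require correctness on Boolean data only.

### B. Related Prior Work

We review coded computing first and communication complexity second.

The closest outer bound is that of Yu et al. [2, Lemma 1]. It has the same form as ours, but assumes that the workers evaluate a given multilinear function, whose degree enters the bound. Our Lemma 3 follows their counting of information sets. The bound $\lfloor (N-K)/2\rfloor$ of [1] does not distinguish between functions. Low-bandwidth evaluation on Reed–Solomon data has been studied for linear functions [3] and for a product of two message symbols [4]. List decoding with extra computation at the master [5] lies outside our model. The covering condition in Lemma 2 is the one that governs $d$-multiplicative secret sharing [6]. Interpolation over Galois rings is an established tool [7], so the novelty of this paper lies in the converse.

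The number-on-forehead model and its link to Ramsey theory are due to Chandra, Furst and Lipton [8]. Håstad and Goldmann [9] showed that polynomials of degree below $r$ have cheap $r$-player protocols. The converse is elementary when the referee just adds the messages [10, Lemma 4.1], and for two players over $\mathbb F_2^m$ [11]. Chattopadhyay et al. [12] proved that symmetric functions of bounded multiparty complexity have bounded two-party complexity. Their result is essentially the one-dimensional case of Theorem 2, and Lemmas 4 and 5 adapt the Ramsey arguments of [8], [12]. We know of no earlier characterization that is uniform in the dimension and allows any number of players and an arbitrary referee.

Our analytic input is the inverse theorem for the Gowers norms of Jamneshan, Shalom and Tao [13], which extends that of Tao and Ziegler [14]. Lemma 6 is in the spirit of the "structured plus null" decomposition of Bergelson, Host and Kra [15], and it uses a sampling idea of Bogdanov and Viola [16].

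**Notation.** We write $[n]=\{1,\dots,n\}$, $e(\theta)=e^{2\pi i\theta}$ and $\Delta_hP(x)=P(x+h)-P(x)$. For a tuple $x$ and an index set $S$, $x_S$ is the corresponding subtuple. The weight $w(f)$ is $|f^{-1}(1)|$.

## II. System Model

Fix $N\ge K\ge2$. A *scheme* for $f:\{0,1\}^m\to\{0,1\}$ consists of:

1. an abelian group $G$, a homomorphism $\iota:\mathbb Z^m\to G$ through which Boolean samples are read, and any $\bar f:G\to\{0,1\}$ with $\bar f(\iota(X))=f(X)$ for $X\in\{0,1\}^m$;
2. encoding homomorphisms $g_n:G^K\to G$, for $n\in[N]$;
3. arbitrary worker functions $h_n:G\to\{0,1\}^\ell$.

On the dataset $\vec X=(X_1,\dots,X_K)$, worker $n$ stores $g_n(\vec X)$ and returns $h_n(g_n(\vec X))$. We call $\ell$ the *download*. All these objects may depend on $f$.

Let $\pi_k(\vec X)=X_k$, and call the $N+K$ maps $\pi_k,g_n$ the *symbols*. For a set $T$ of symbols, $\ker T$ is the intersection of their kernels, with $\ker\emptyset=G^K$. We identify worker $n$ with the symbol $g_n$.

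**Definition 1 (Matroidal Storage).** The storage is *matroidal* if, for every set $T$ of symbols and every symbol $y$, the image $y(\ker T)$ is either $0$ or $G$.

Thus a set of symbols either determines another symbol or reveals nothing about it, as in almost affine codes [17]. Every linear encoding $g_n(\vec X)=\sum_kc_{nk}X_k$ on a vector space over a field is matroidal. So is every storage in which any $K$ symbols define a bijection $G^K\to G^K$.

**Definition 2 (Security Threshold).** A scheme is *$b$-secure* if, for every $\vec X\in G^K$, the master can recover $\bar f(X_1),\dots,\bar f(X_K)$ from the responses when at most $b$ of them are arbitrary. Let $\mathcal F$ be a family of Boolean functions of any input lengths, not all constant. We define $\beta^*(\mathcal F)$ as the largest $b$ for which there is an $\ell$ such that every $f\in\mathcal F$ has a $b$-secure matroidal scheme with download $\ell$.

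**Definition 3 (Modular Degree).** A *$(d,D,M)$-representation* of $f$ is an identity

$$f(X)=\Phi\big(P_1(X)\bmod M,\dots,P_D(X)\bmod M\big),\qquad X\in\{0,1\}^m,$$

where $\Phi$ is arbitrary and the $P_i$ have integer coefficients and degree at most $d$. The *modular degree* $\delta(\mathcal F)$ is the least $d$ for which there are $D,M$ such that every $f\in\mathcal F$ has a $(d,D,M)$-representation. If there is no such $d$, then $\delta(\mathcal F)=\infty$.

**Remark 1.** Neither assumption can simply be dropped. If only Boolean datasets had to be handled, the real vector $\sum_k2^kX_k$ would give a worker the entire dataset. If the storage were any additive map on $G=\mathbb F_2^m$, and $f$ depended on $m/K$ coordinates, a worker could store those coordinates of every sample. In both cases $\lfloor (N-1)/2\rfloor$ adversaries could be tolerated by a majority vote.

## III. Overview of Number-on-Forehead Protocols

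Let $G$ be an abelian group. An *$(r,c)$-protocol* for $F:G\to\{0,1\}$ is a tuple $\tau=(\tau_1,\dots,\tau_r)$ of maps $G^r\to[c]$ such that $\tau_i$ does not depend on $x_i$, and $\tau(x)$ determines $F(x_1+\dots+x_r)$. An interactive protocol of bounded cost can be put in this form, because each player can announce its reply to every possible history.

Three closure properties are immediate. Composing $F$ with an affine map preserves the existence of an $(r,c)$-protocol. So does passing to a quotient group on which $F$ is well defined. If $F$ and $F'$ have $(r,c)$- and $(r,c')$-protocols, then $F\oplus F'$ has an $(r,cc')$-protocol.

A map $P:G\to\mathbb R/\mathbb Z$ is a *polynomial of degree at most $a$* if all its $(a+1)$-fold differences vanish. For $a\ge1$, its top derivative

$$T(x_1,\dots,x_a)=\Delta_{x_1}\cdots\Delta_{x_a}P$$

is independent of the base point, symmetric, and additive in each argument. Expanding $\prod_i(1+\Delta_{x_i})$ gives

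$$P(x_1+\dots+x_r)=\sum_{U\subseteq[r],\ |U|\le a}\Big(\prod_{i\in U}\Delta_{x_i}\Big)P(0).\tag{1}$$

**Lemma 1.** *(a) If $QG=0$ and $P$ has degree at most $a$, then $P-P(0)$ takes values in $Q^{-a}\mathbb Z/\mathbb Z$.*

*(b) Every Boolean function of $D$ polynomials of degree at most $r-1$ with values in $M^{-1}\mathbb Z/\mathbb Z$ has an $(r,M^D)$-protocol.*

*Proof.* For (a), additivity gives $QT=0$, so $QP$ has degree at most $a-1$. Iterating, $Q^aP$ is constant. For (b), each term of (1) omits some $x_i$. Assign it to such a player $i$, and let each player send the sum of its terms for each polynomial. ∎

## IV. Scheme: Coded Modular Polynomial Function

### A. Formal Description of Coded MPF

Suppose $f$ has a $(d,D,M)$-representation with $d\ge1$ and $M\ge2$. Put $t=\lceil\log_2(N+K)\rceil$. By the Chinese remainder theorem, there is a monic $q\in\mathbb Z[y]$ of degree $t$ that is irreducible modulo every prime $p\mid M$. Let

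$$R=(\mathbb Z/M\mathbb Z)[y]/(q).$$

The maximal ideals of $R$ are the ideals $pR$ with $p\mid M$. Two distinct polynomials of degree below $t$ with coefficients in $\{0,1\}$ differ modulo every $p$, so their difference is a unit of $R$. Choose distinct points $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_K$ among these polynomials. Lagrange interpolation is valid on every subset of the points.

Take $G=R^m$ with the natural $\iota$. Let $\bar f(x)=\Phi(P_1(x),\dots,P_D(x))$ when all $P_i(x)$ lie in $\mathbb Z/M\mathbb Z$, and $\bar f(x)=0$ otherwise.

Let $u$ be the polynomial of degree below $K$ with $u(\beta_k)=X_k$. Worker $n$ stores $u(\alpha_n)$ and returns $P_1(u(\alpha_n)),\dots,P_D(u(\alpha_n))$. Any $K$ symbols define a bijection, so the storage is matroidal.

### B. Security Threshold of Coded MPF

**Theorem 1.** *If $f$ has a $(d,D,M)$-representation, coded MPF has download $\lceil Dt\log_2M\rceil$ and is $b$-secure whenever*

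$$N\ge (K-1)d+2b+1.$$

*Proof.* Each $P_i\circ u$ has degree at most $(K-1)d$. Two distinct polynomials of that degree agree on at most $(K-1)d$ of the $\alpha_n$, so they differ in at least $2b+1$ positions. The master therefore recovers each $P_i\circ u$, evaluates it at each $\beta_k$, and obtains $\bar f(X_k)$. ∎

The cost of decoding does not depend on $m$. Each data bit occupies one element of $R$, that is, $t\log_2M$ bits.

## V. Matching Outer Bound

We first turn a secure scheme into a protocol. Say that a set $W$ of workers *hides* $X_k$ if $\pi_k(\ker W)=G$.

**Lemma 2.** *Consider a $b$-secure scheme with download $\ell$. Suppose that, apart from a set $B$ with $|B|\le2b$, the workers are partitioned into possibly empty sets $W_1,\dots,W_d$, each hiding the same $X_k$. Then $\bar f$ has a $(d,2^{N\ell})$-protocol.*

*Proof.* The honest responses outside $B$ determine $\bar f(X_k)$. Indeed, if two datasets give the same responses outside $B$, then corrupting one half of $B$ for the first and the other half for the second produces identical received words.

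Choose maps $s_i:G\to\ker W_i$ with $\pi_k(s_i(x))=x$. Given $x_1,\dots,x_d\in G$, form the dataset $\vec X=\sum_is_i(x_i)$. Its $k$th sample is $x_1+\dots+x_d$. The data stored by $W_i$ do not depend on $x_i$, so player $i$ can send the responses of $W_i$. ∎

For $d\ge1$, put

$$\Lambda_d=\max\{N-(K-1)d,\ \lfloor N/K\rfloor\},\qquad \Lambda_\infty=\lfloor N/K\rfloor .$$

**Lemma 3.** *For matroidal storage and every $d\ge1$, there exist $k,B,W_1,\dots,W_d$ as in Lemma 2 with $|B|\le\Lambda_d$.*

*Proof.* We may assume $G\neq0$. The operator $\operatorname{cl}(T)=\{y:y(\ker T)=0\}$ is a closure operator on the symbols. To check the exchange axiom, let $y\in\operatorname{cl}(T\cup\{y'\})\setminus\operatorname{cl}(T)$. On $\ker T$, both $y$ and $y'$ are onto, and $y=\theta\circ y'$ for a nonzero endomorphism $\theta$ of $G$. Hence $y'(\ker(T\cup\{y\}))=\ker\theta$. This is not $G$, so it is $0$, as required.

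We obtain a matroid in which $\{\pi_1,\dots,\pi_K\}$ is a basis. A set $W$ hides $X_k$ exactly when $\pi_k\notin\operatorname{cl}(W)$.

Remove disjoint bases $I_1,\dots,I_j$ from the set of workers, stopping when $j=d$ or when the remainder $U$ does not span. If $j<d$, choose $k$ such that $U$ hides $X_k$. Otherwise take $k=1$. For each $i\le j$, choose $n_i\in I_i$ in the fundamental circuit of $\pi_k$ with respect to $I_i$. Then $W_i=I_i\setminus\{n_i\}$ hides $X_k$.

If $j<d$, let $W_{j+1}=U$, leave the other sets empty, and take $B=\{n_1,\dots,n_j\}$. Then $|B|=j\le\lfloor N/K\rfloor$. If $j=d$, take $B=U\cup\{n_1,\dots,n_d\}$. Then $|B|=N-(K-1)d$. ∎

The next theorem is the converse of Lemma 1(b). It is proved in the Appendix.

**Theorem 2.** *For all $r,c\ge1$ there are positive integers $Q,D,M$ with the following properties. Let $G$ be an abelian group, and let $F:G\to\{0,1\}$ have an $(r,c)$-protocol.*

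*(a) $F(x+Qu)=F(x)$ for all $x,u\in G$.*

*(b) If $G$ is finitely generated, $F$ is a function of $D$ polynomials $G/QG\to\mathbb R/\mathbb Z$ of degree at most $r-1$.*

*(c) If $G=\mathbb Z^m$, then $F$ is a function of the residues modulo $M$ of $D$ polynomials with integer coefficients and degree at most $r-1$.*

**Theorem 3.** *For all $N,K,\ell,d$ there are $D,M$ such that the following holds. If $f$ has a $b$-secure matroidal scheme with download $\ell$ and $2b\ge\Lambda_d$, then $f$ has a $(d-1,D,M)$-representation.*

*Proof.* By Lemmas 2 and 3, $\bar f\circ\iota$ has a $(d,2^{N\ell})$-protocol on $\mathbb Z^m$. Apply Theorem 2(c) and restrict to $\{0,1\}^m$. ∎

**Theorem 4.** *Let $N\ge K\ge2$. For every family $\mathcal F$ of Boolean functions, not all constant,*

$$\beta^*(\mathcal F)=\Big\lfloor\frac{\Lambda_{\delta(\mathcal F)}-1}{2}\Big\rfloor .$$

*Proof.* Write $\delta=\delta(\mathcal F)$, which is at least $1$. Replication stores each sample at $\lfloor N/K\rfloor$ or more workers and has download $1$. Together with Theorem 1, this gives the lower bound.

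Any larger $b$ satisfies $2b\ge\Lambda_\delta$. If $\delta$ is finite, Theorem 3 with $d=\delta$ contradicts its minimality. If $\delta=\infty$, then $\Lambda_N=\Lambda_\infty$, and Theorem 3 with $d=N$ gives the contradiction $\delta\le N-1$. ∎

## VI. Application to Standard Function Families

We begin by showing that every finite value of $\delta$ occurs.

**Corollary 1.** *For $d\ge1$, the generalized inner products $\bigoplus_{j=1}^s\prod_{i=1}^dX[i,j]$, $s\ge1$, have $\beta^*=\lfloor(\Lambda_d-1)/2\rfloor$.*

*Proof.* Clearly $1\le\delta\le d$. Suppose $d\ge2$ and $\delta<d$. By Lemma 1(b), $d$ players could compute these functions at bounded cost when player $i$ does not see the variables $X[i,\cdot]$. This contradicts the $\Omega(s/4^d)$ lower bound of Babai, Nisan and Szegedy [18]. ∎

The next corollary covers majority, the AND function that motivates [1], and the functions of polynomial weight for which coded PTF was designed. A function is *unate* if it becomes monotone after negating some variables. All linear threshold functions are unate.

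**Corollary 2.** *Replication attains $\beta^*(\mathcal F)$ in each of the following cases:*

*(a) $\mathcal F$ consists of unate functions with an unbounded number of relevant variables;*

*(b) $\mathcal F$ contains functions $f_m$ of $m\to\infty$ variables with $1\le w(f_m)=2^{o(m)}$.*

*Proof.* Suppose $\delta<\infty$. By Lemma 1(b), the members of $\mathcal F$ extend to functions on $\mathbb Z^m$ with $(r,c)$-protocols for fixed $r,c$. Lemma 5 of the Appendix then gives an $L$ with the following property: at any input, among any $L$ coordinates, some nonempty subset can be flipped without changing $f$.

For a unate function, flipping any nonempty set of sensitive coordinates changes the value. The sensitivity is therefore below $L$. Bounded sensitivity implies a bounded number of relevant variables [19], which contradicts (a).

For (b), take $\lfloor m/L\rfloor$ disjoint blocks of $L$ coordinates. Consider a subcube spanned by $j$ blocks that meets $f^{-1}(1)$. It contains two points of $f^{-1}(1)$ that differ in its first block, so by induction it contains at least $2^j$. Hence $w(f)\ge2^{\lfloor m/L\rfloor}$, a contradiction. ∎

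Within our model, any scheme that beats replication on these families must therefore have responses of unbounded length. The last application shows that rings are needed.

**Corollary 3.** *Let $f_m(X)=1$ exactly when $6$ divides $\sum_jX[j]$. Then $\beta^*(\{f_m\})=\lfloor(N-K)/2\rfloor$. If the encodings must be linear over fields, which may depend on $m$, the optimum with bounded download is $\lfloor(\lfloor N/K\rfloor-1)/2\rfloor$.*

*Proof.* The first claim holds because $\delta=1$. For the second, replication is linear, so suppose that $2b\ge\lfloor N/K\rfloor$ is achievable over fields. Lemmas 2 and 3 give $\bar f_m$ an $(N,c)$-protocol with $c$ independent of $m$. Let $Q,D$ be given by Theorem 2.

Since $\bar f_m$ is not constant, part (a) gives $QG\ne G$. The field thus has prime characteristic $p\mid Q$, and $\iota$ factors through $\mathbb F_p^m$. By part (b) and Lemma 1(a), $f_m$ is determined by $D$ polynomials $P_i$ on $\mathbb F_p^m$ of degree below $N$, with values in $p^{-(N-1)}\mathbb Z/\mathbb Z$.

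We finish with a Ramsey argument as in [20]. Choose $n$ so large that $p^{N-1}$ divides $\binom{p^n}{j}$ for $1\le j<N$. For large $m$, Ramsey's theorem gives a set $J$ of $p^n$ coordinates with the following property: for each $i$, the difference of $P_i$ at $0$ along the unit vectors of a set $U\subseteq J$ with $|U|<N$ depends only on $|U|$. By (1), $P_i(\mathbf 1_J)=P_i(0)$ for every $i$. Hence $6\mid p^n$, which is impossible. Only finitely many primes divide $Q$, so one sufficiently large $m$ excludes them all. ∎

For $N=1000$ and $K=100$, coded MPF tolerates $450$ adversaries on this family with a download of $29$ bits. Linear encodings over fields tolerate $4$ under any fixed download limit, once $m$ is large enough.

## VII. Extension to Correctness on Boolean Data Only

Now take $G=\mathbb F_2^m$ and $\bar f=f$, so that only Boolean datasets occur. Let each worker store $s$ vectors, each the XOR of a subset of the samples, where $1\le s\le K$. This storage need not be matroidal. It includes the LCC storage over $\mathbb F_{2^s}$ used in [1]. Let $\beta_s^*(\mathcal F)$ be the optimal threshold of such schemes with bounded download.

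**Theorem 5.** *Let $\delta=\delta(\mathcal F)$ and $\kappa=\lfloor K/(2s)\rfloor$.*

*(a) If $\delta\ge N$, and in particular if $\delta=\infty$, then $\beta_s^*(\mathcal F)=\lfloor(\lfloor sN/K\rfloor-1)/2\rfloor$.*

*(b) If $\delta$ is finite and $2\delta\kappa\le N$, then $\beta_s^*(\mathcal F)\le\lfloor(N-\delta\kappa-1)/2\rfloor$.*

*Proof.* The proof of Lemma 2 uses only the additivity of the encoders, so it still applies. By linear algebra over $\mathbb F_2$, a set of $j$ workers hides all but at most $sj$ samples.

For (a), some $X_k$ is hidden from each individual worker outside a set $B$ of size at most $\lfloor sN/K\rfloor$. If $2b\ge\lfloor sN/K\rfloor$, apply Lemma 2 with singletons and then Theorem 2(c). This gives $\delta\le N-1$, a contradiction. Dealing out the samples cyclically, $s$ per worker, attains the bound.

For (b), take $2\delta$ disjoint sets of $\kappa$ workers. Each hides at least half the samples, so $\delta$ of them hide a common sample. If $2b\ge N-\delta\kappa$, Lemma 2 and Theorem 2(c) contradict the minimality of $\delta$. ∎

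## VIII. Concluding Remarks and Future Directions

For matroidal schemes that are correct on their whole alphabet, the modular degree determines the optimal security threshold with bounded download. Every improvement on replication in this model can be obtained by evaluating low-degree polynomials and post-processing their residues.

Our proof uses compactness and gives no explicit bound on $D$ in Theorem 3, so it does not say how fast the download must grow beyond the threshold. A quantitative version is one direction for future work. Another is to find the exact threshold for finite $\delta$ under the storage constraint of Section VII.

## Appendix: Proof of Theorem 2

We first show that $F$ is periodic, which reduces the problem to finite groups of bounded exponent. We then show that $F$ agrees with a function of boundedly many polynomials outside a set of vanishing density. That exceptional set has a bounded protocol of its own, which forces it to be empty.

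### A. Two Consequences of Ramsey Theory

We use two classical results [21].

- **Gallai's theorem.** For a finite $A\subset\mathbb Z^n$ and any $c$, there is $W$ such that every $c$-coloring of the integer box $[-W,W]^n$ has a monochromatic set $v+tA$, with $t$ a positive integer.
- **The Hales–Jewett theorem.** For all $r,n$, there is $L$ such that every $n$-coloring of $[r]^L$ has $r$ words of one color that agree outside a nonempty $J\subseteq[L]$, the $i$th word being constantly $i$ on $J$.

**Lemma 4.** *For all $r,c$ there are $H,Q\ge1$ such that, if $\varphi:\mathbb Z\to\{0,1\}$ has an $(r,c)$-protocol valid on $[-H,H]^r$, then $\varphi(0)=\varphi(Q)$.*

*Proof.* For $r=1$ the message is constant, and we take $H=Q=1$. For $r>1$, let $H',Q'$ work for $r-1$. Let $W$ be given by Gallai's theorem for $A=[-H',H']^{r-1}$. Put $Q=W!\,Q'$ and $H=Q+rW$.

The message $\tau_r$ colors $[-W,W]^{r-1}$, so it is constant on some $v+tA$ in that box, with $1\le t\le W$. For $0\le n\le Q$, fix $x_r=n-\sum_iv_i$, which lies in $[-H,H]$, and let $(x_1,\dots,x_{r-1})$ range over $v+tA$. The first $r-1$ messages then form a protocol for $y\mapsto\varphi(n+ty)$ that is valid on $A$. Thus $\varphi(n)=\varphi(n+tQ')$. Since $tQ'$ divides $Q$, the claim follows. ∎

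Applying Lemma 4 to $\varphi(n)=F(x+nu)$ proves Theorem 2(a).

**Lemma 5.** *For all $r,c$ there is $L$ with the following property. If $F:G\to\{0,1\}$ has an $(r,c)$-protocol and $x,u_1,\dots,u_L\in G$, then*

$$F\Big(x+\sum_{j\in J}u_j\Big)=F(x)\quad\text{for some nonempty }J\subseteq[L].$$

*If $G$ is finite, every nonempty level set of $F$ has density at least $2^{-L}$.*

*Proof.* Take $L$ from the Hales–Jewett theorem with $c^r$ colors. Write $u^{(i)}\in G^r$ for the tuple with $u$ in position $i$ and zeros elsewhere, and put $u_J=\sum_{j\in J}u_j$. Color $z\in[r]^L$ by the value of $\tau$ at

$$(x+u_{[L]})^{(1)}-\sum_{j=1}^Lu_j^{(z_j)}.$$

The coordinates of each such tuple sum to $x$. We obtain $r$ tuples $y-u_J^{(i)}$, $i\in[r]$, with the same messages, where the coordinates of $y$ sum to $x+u_J$. Since $\tau_i(y)=\tau_i(y-u_J^{(i)})$, the tuple $y$ has those messages too. Hence $F(x+u_J)=F(x)$.

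If $G$ is finite, choose the $u_j$ independently and uniformly. Each $x+u_J$ is then uniform, and a union bound over $J$ gives the density estimate. ∎

### B. Averages of Products

For a finite abelian group $G$, the Gowers norm of $\varphi:G\to\mathbb C$ is defined by

$$\|\varphi\|_{U^k}^{2^k}=\mathbb E_{x,h_1,\dots,h_k}\prod_{\epsilon\in\{0,1\}^k}\mathcal C^{|\epsilon|}\varphi(x+\epsilon\cdot h),$$

where $\mathcal C$ is complex conjugation.

**Inverse Theorem** [13, Theorem 1.11]. *For all $Q,a\ge1$ and $\eta>0$ there is $\varepsilon>0$ with the following property. If $G$ is a finite abelian group with $QG=0$, $|\varphi|\le1$ and $\|\varphi\|_{U^{a+1}}>\eta$, then $|\mathbb E\,\varphi\,e(-P)|>\varepsilon$ for some polynomial $P:G\to\mathbb R/\mathbb Z$ of degree at most $a$.*

We also use the box inequality, obtained by applying Cauchy–Schwarz once in each variable. If $|b_i|\le1$ and $b_i$ does not depend on $x_i$, then

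$$\Big|\mathbb E_{x\in G^k}\Psi(x)\prod_{i=1}^kb_i(x)\Big|^{2^k}\le\mathbb E_{x^0,x^1\in G^k}\prod_{\epsilon\in\{0,1\}^k}\mathcal C^{|\epsilon|}\Psi(x_1^{\epsilon_1},\dots,x_k^{\epsilon_k}).\tag{2}$$

For $\Psi=\varphi(z+x_1+\dots+x_k)$, the right side is $\|\varphi\|_{U^k}^{2^k}$. For $\Psi=e(T)$ with $T$ additive in each argument, it is $\mathbb E\,e(T)$, which is therefore real and nonnegative.

Fix $r$, a sequence of finite abelian groups $G_\nu$ with $QG_\nu=0$, and a nonprincipal ultrafilter $\omega$ on the positive integers. In the rest of this subsection we suppress $\nu$ and use the following conventions.

- A *function* is a uniformly bounded sequence of complex functions, one for each $\nu$. Polynomials and multi-additive maps are also sequences.
- Linear combinations have finitely many terms, and their coefficients do not depend on $\nu$.
- We write $\mathbf E g=\lim_\omega\mathbb E g_\nu$ and $\|g\|_p=(\mathbf E|g|^p)^{1/p}$.

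We also use the seminorm

$$\|\varphi\|_*=\inf\{\varepsilon>0:\lim\nolimits_\omega\Pr[\,|\varphi_\nu|>\varepsilon\,]=0\}.$$

Call $\varphi$ *null* if $\|\varphi\|_2=0$, or equivalently $\|\varphi\|_*=0$. Call a function on $G$ *$a$-tame* if it is a $\|\cdot\|_*$-limit of linear combinations of functions $e(P)$ with $\deg P\le a$. The $a$-tame functions form a closed linear space. This space contains the null functions and is preserved under multiplication by such $e(P)$.

An *$a$-product* is a function $\prod_{|U|\le a}g_U(x_U)$ with all $|g_U|\le1$. Write $\sigma(x)=x_1+\dots+x_r$, and for $g$ on $G^r$ define

$$(\mathcal Ag)(y)=\mathbb E[g(x)\mid\sigma(x)=y].$$

If $S\subsetneq[r]$, then $x_S$ is uniform even after conditioning on $\sigma(x)$. Hence, if $u$ depends only on $x_S$ and $|v|\le C$,

$$\|\mathcal A(uv)\|_*\le C\|u\|_1.\tag{3}$$

This conversion of average errors into uniform errors is what lets us conclude with a bounded number of polynomials.

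**Lemma 6.** *If $0\le a\le r-1$ and $g$ is an $a$-product on $G^r$, then $\mathcal Ag$ is $a$-tame.*

*Proof.* We induct on $a$. A $0$-product is a sequence of constants, which differs from its limit by a null function. Let $a\ge1$. Below, $S$ ranges over the $a$-element subsets of $[r]$.

*Step 1: Detecting a polynomial.* Let $g$ be any $a$-product for which $\varphi=\mathcal Ag$ is not null. Then

$$0<\mathbf E|\varphi|^2=\mathbf E\,g\cdot(\bar\varphi\circ\sigma).$$

Each factor of $g$ omits one of $x_1,\dots,x_{a+1}$. Fixing the other variables and applying (2) gives $\lim_\omega\|\varphi_\nu\|_{U^{a+1}}>0$. The Inverse Theorem yields $P$ of degree at most $a$ with

$$\mathbf E\,g\cdot e(-P\circ\sigma)\ne0.\tag{4}$$

If $T$ is the $a$-fold derivative of $P$, then (1) gives

$$e(P\circ\sigma)=w\prod_Se(T(x_S)),\tag{5}$$

where $w$ is an $(a-1)$-product of modulus one.

*Step 2: Products of multi-additive phases.* Suppose that

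$$g=h\prod_Se(T_S(x_S)),\tag{6}$$

where $h$ is an $(a-1)$-product and each $T_S:G^S\to\mathbb R/\mathbb Z$ is additive in each argument. If $\mathcal Ag$ is null, it is tame. Otherwise take $P,T,w$ from Step 1, and put $T'_S=T_S-T$ and $h'=h\bar w$. Then

$$\mathcal Ag=e(P)\,\mathcal A\Big(h'\prod_Se(T'_S)\Big),\qquad \mathbf E\,h'\prod_Se(T'_S)\ne0.\tag{7}$$

Fix $S$. Every factor other than $e(T'_S)$ omits a variable of $S$. By (2), the second statement in (7) implies $\rho_S:=\mathbf E\,e(T'_S)>0$.

For $y\in G^S$, define

$$v_y(x)=e\big(T'_S(x)-T'_S(x-y)\big).$$

When $T'_S(x-y)$ is expanded, the only term involving all $a$ variables of $x$ cancels. So $v_y$ is an $(a-1)$-product. For each $\nu$,

$$\mathbb E_yv_y(x)=\big(\mathbb E\,e(T'_S)\big)\,e(T'_S(x)).$$

The mean of $n$ independent samples $v_y$ has expected squared error at most $1/n$. We can therefore choose $y_1,\dots,y_n$ for each $\nu$ so that

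$$u_S=\frac1{\rho_Sn}\sum_{i=1}^nv_{y_i}\quad\text{satisfies}\quad |u_S|\le\frac1{\rho_S},\qquad\|e(T'_S)-u_S\|_2\le\frac1{\rho_S\sqrt n}.$$

Replace the factors $e(T'_S)$ by $u_S$ one at a time. By (3), this changes the average $\mathcal A(\cdot)$ in (7) by $O(n^{-1/2})$ in $\|\cdot\|_*$, with a constant independent of $n$. The function $h'\prod_Su_S$ is a linear combination of $(a-1)$-products, so its average is $(a-1)$-tame by induction. Letting $n\to\infty$ shows that $\mathcal Ag$ is $a$-tame.

*Step 3: Projecting one factor.* For a general $a$-product, absorb the smaller factors and write $g=\prod_Sg_S(x_S)$. Let $\mathcal B_S$ be the linear span of the functions $h\,e(T)$ on $G^S$, where $T$ is multi-additive and $h$ is an $(a-1)$-product. This is an algebra that contains $1$ and is closed under conjugation.

We claim that there are $b_{S,j}\in\mathcal B_S$ and a function $g_S^*$, all bounded by $1$, such that

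$$\|g^*_S-b_{S,j}\|_2\to0,\qquad \mathbf E\,(g_S-g_S^*)\,b=0\quad\text{for all }b\in\mathcal B_S.\tag{8}$$

Take a sequence $b_j\in\mathcal B_S$ for which $\|g_S-b_j\|_2$ tends to its infimum. Projecting the values of $b_j$ onto the unit disc does not increase this distance. By the Stone–Weierstrass theorem, the projection is uniformly within $1/j$ of a polynomial in $b_j,\bar b_j$. Dividing that polynomial by $1+1/j$, we may assume $|b_j|\le1$.

The parallelogram law shows that $(b_j)$ is Cauchy. Pass to a subsequence with $\|b_j-b_{j'}\|_2<2^{-j}$ for $j<j'$. Let $n(\nu)$ be the largest $n\le\nu$ such that these inequalities hold on $G_\nu^S$ for all $j<j'\le n$. Then $n(\nu)\to\infty$ along $\omega$. The function $g^*_S$ with $\nu$th term $b_{n(\nu),\nu}$ satisfies $\|g_S^*-b_j\|_2\le2^{-j}$. It is thus a closest point to $g_S$ in the closure of $\mathcal B_S$, which proves (8) with $b_{S,j}=b_j$.

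*Step 4: Discarding the remainders.* By telescoping, $g-\prod_Sg_S^*$ is twice a sum of $a$-products. Each has the form $g'=\prod_{S'}g'_{S'}(x_{S'})$ with $g'_S=(g_S-g_S^*)/2$ for one $S$.

Suppose that $\mathcal Ag'$ is not null, and apply (4) and (5) to $g'$. For each $\nu$, fix the variables outside $S$ so as to maximize the modulus of the conditional expectation in (4). All factors other than $g'_S$ and $e(-T(x_S))$ then form an $(a-1)$-product on $G^S$. So $g_S-g_S^*$ correlates with an element of $\mathcal B_S$, contradicting (8).

It follows that $\mathcal Ag-\mathcal A(\prod_Sg_S^*)$ is null. By (3) and (8), $\mathcal Ag$ is the $\|\cdot\|_*$-limit of $\mathcal A(\prod_Sb_{S,j})$. Each $\prod_Sb_{S,j}$ is a linear combination of functions of the form (6), so Step 2 completes the induction. ∎

### C. From Approximate to Exact Representations

*Proof of Theorem 2(b).* By part (a), we may replace $G$ by the finite group $G/QG$. Suppose that no $D$ works. Then for each $\nu$ there are a finite $G_\nu$ with $QG_\nu=0$ and a function $F_\nu$ with an $(r,c)$-protocol that is not a function of $\nu$ polynomials of degree at most $r-1$.

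Summing over the possible messages gives

$$F\circ\sigma=\sum_{z\in[c]^r}\lambda_z\prod_{i=1}^r\mathbf 1[\tau_i=z_i],$$

where $\lambda_z\in\{0,1\}$ is the output on $z$. Each summand is an $(r-1)$-product, with $\lambda_z$ as the factor indexed by $\emptyset$. Since $F=\mathcal A(F\circ\sigma)$, Lemma 6 shows that $F$ is $(r-1)$-tame.

Choose a linear combination $\psi$ of phases $e(P_1),\dots,e(P_{D_0})$ of degree at most $r-1$ with $\|F-\psi\|_*<1/2$. Put $F'=\mathbf 1[\operatorname{Re}\psi>1/2]$. Then

$$\lim\nolimits_\omega\Pr[F_\nu\ne F'_\nu]=0.\tag{9}$$

For each $\nu$, $F'_\nu$ is a function of the $D_0$ polynomials $P_i-P_i(0)$. By Lemma 1, $F_\nu\oplus F'_\nu$ has an $(r,cQ^{(r-1)D_0})$-protocol, whose parameters do not depend on $\nu$. By Lemma 5, its support is either empty or has density at least a fixed positive constant. So (9) forces $F_\nu=F'_\nu$ for all $\nu$ in a set belonging to $\omega$. That set contains some $\nu\ge D_0$, which contradicts the choice of $F_\nu$. ∎

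*Proof of Theorem 2(c).* Pull each polynomial $P$ from part (b) back to $\mathbb Z^m$, and subtract $P(0)$. By Lemma 1(a), its values lie in $Q^{-(r-1)}\mathbb Z/\mathbb Z$. Newton's formula gives integers $\lambda_\gamma$ with

$$P(x)=Q^{-(r-1)}\sum_{|\gamma|\le r-1}\lambda_\gamma\prod_{j=1}^m\binom{x_j}{\gamma_j}\pmod 1 .$$

Since $\prod_j\gamma_j!$ divides $(r-1)!$, multiplying the sum by $(r-1)!$ gives a polynomial with integer coefficients and degree at most $r-1$. Its residue modulo $M=(r-1)!\,Q^{r-1}$ determines $P(x)$. ∎
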